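# Hardness of Approximating Reordering Buffer Management with Several Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the offline reordering buffer problem with several servers. A sequence of $n$ elements arrives at points of a metric space, and at most $k$ of them can wait in a buffer. An element is served by moving one of $m$ servers to it, and the objective is the total distance traveled.

With $k=1$ this is the offline server problem, which is solvable in polynomial time. With one server on a weighted star, Im and Moseley gave an approximation that is doubly logarithmic in $k$ when the weights are polynomially bounded. On uniform metrics, the known dependence on $k$ remains doubly logarithmic for several servers.

We show that such guarantees cannot extend to several servers on the line. There it is NP-hard to approximate the problem within $\Omega(\sqrt{\log k})$, when the number of servers is part of the input. Unless NP has quasi-polynomial time algorithms, this holds even with at most $2^{(\log k)^{\delta}}$ servers, for any fixed $\delta>0$. We also prove $\Omega(\sqrt{\log k})$ NP-hardness on ultrametrics with only two distinct distances. In both classes of metrics, an algorithm whose buffer is larger by a fixed factor $1+\beta$, for $0<\beta\le 1/8$, still loses a factor $\Omega(1/\beta)$ unless P = NP.

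## 1 Introduction

A reordering buffer lets a system postpone a bounded number of requests so that similar requests can be handled together. Räcke, Sohler and Westermann [22] introduced the model with one server. Its extension to several servers, known as *generalized reordering buffer management*, was introduced by Chan et al. [9] and studied further in [6, 12]. Here $m$ servers move in a metric space and share a buffer of size $k$. On a uniform metric this is paging with limited reordering of requests. On the line it describes several disk heads fed by one queue.

Each half of the model is fairly well understood. Without reordering, an optimal schedule for any number of servers can be found by a minimum cost flow computation [10]. With one server, the problem is NP-hard on the uniform metric [3, 9], where it has an $O(1)$-approximation [4]. For weighted stars, Im and Moseley [16] improved the earlier $O(\sqrt{\log k})$ bound of [2] to $O(\log\log k\gamma)$, where $\gamma$ is the ratio between the extreme weights. They later obtained $O(\log\log\log k\gamma)$ [17]. On the evenly spaced line, one server admits an $O(1)$-approximation in quasi-polynomial time [18].

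There has also been evidence that the two halves combine well. For uniform metrics, Englert, Räcke and Stotz [12] achieve the ratio $O(\log m\,(\log m+\log\log k))$, even online. One might therefore hope that on any simple metric the buffer costs at most a doubly logarithmic factor. The published hardness results that we know of, namely NP-hardness and the constant inherited from the traveling salesman problem, leave this possibility open.

**Results:** Our main result shows that this hope fails on the line.

THEOREM 1.1. *There is an absolute constant $c>0$ with the following property. Fix $\delta\in(0,1]$. Consider generalized reordering buffer management on integer points of the line, where $n$ and all coordinates are at most $k^{O(1)}$.*

*(a) Unless* P = NP, *there is no polynomial time $c\sqrt{\log k}$-approximation, even for instances with $m\le k^{\delta}$.*

*(b) Unless* NP *has deterministic quasi-polynomial time algorithms, there is no such approximation even for instances with $m\le 2^{(\log k)^{\delta}}$.*

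Since $n\le k^{O(1)}$, the bound is also $\Omega(\sqrt{\log n})$. Part (b) shows that the loss cannot be attributed to a polylogarithmic dependence on the number of servers. Under its assumption, no ratio of the form $(\log m)^{O(1)}(\log k)^{1/2-\epsilon}$ is achievable on the line.

We next show that very little geometry is needed. A *pair metric* consists of disjoint pairs of points. The two points of a pair are at distance $1$, and all other distances equal one number $D>1$. This is a tree metric of depth two.

THEOREM 1.2. *There is an absolute constant $c>0$ such that, unless* P = NP, *generalized reordering buffer management on pair metrics has no polynomial time $c\sqrt{\log k}$-approximation. This holds for instances in which $n$, $m$ and $D$ are at most $k^{O(1)}$.*

The same reductions limit what a slightly larger buffer can achieve.

THEOREM 1.3. *There is an absolute constant $c>0$ such that the following holds for every fixed $\beta\in(0,1/8]$, both on the line and on pair metrics, with $m$ part of the input. Unless* P = NP, *no polynomial time algorithm using a buffer of size $(1+\beta)k$ always has cost at most $c/\beta$ times the optimal cost for a buffer of size $k$.*

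The number of servers in our instances grows with $k$. The theorems make no claim about a constant number of servers or about stars, and we do not prove a matching upper bound.

**Other Related Work:** With one server on the uniform metric, the randomized competitive ratio is $\Theta(\log\log k)$ [2, 5]. Online algorithms with polylogarithmic ratios are known for the line [15, 18] and for general metrics [13, 19]. Barman, Chawla and Umboh [7] gave a bicriteria $O(1)$-approximation for one server on trees.

Our proofs use three earlier ideas.

- We view the buffer constraint as a demand for free space that earlier services must cover, following Im and Moseley [16].
- Shrinking the buffer by a constant factor can raise the cost by a logarithmic factor. This was shown by Aboud [1] for the uniform metric, and in [7, 8] for the line. Our background traffic is a variant of those examples.
- Encoding the labels of a two-prover game by subsets goes back to the set cover reductions [14, 20].

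Our contribution is to combine these into a mechanism in which free buffer space is expensive to create but can then be reused by distant groups of servers.

## 2 Preliminaries

Elements arrive one at a time. An element is *pending* from its arrival until it is served. After any arrival, a schedule may move servers and may serve pending elements at points occupied by servers. Every element must eventually be served, and with a buffer of size $k$ at most $k$ elements may be pending at any moment.

This is equivalent to the usual formulation, in which one repeatedly serves one of the first $k$ unserved elements. By the triangle inequality, we may assume that servers move directly between the points named in the instance.

Logarithms are base two. Let $L\ge126$ be an even integer, and set
$$\Delta=2^L,\qquad \lambda=1+L/2,\qquad H=\lambda\Delta .$$
Let $\ell$ be the power of two with $\lambda\le\ell<2\lambda$. Define
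$$h(j)=\Delta/2^{\lceil\log j\rceil}\quad\text{for }1\le j\le\Delta,\qquad h(j)=0\quad\text{for }j>\Delta .$$
The function $h$ is non-increasing, and $h(j)\ne h(j+1)$ only if $j$ is a power of two. Moreover,

$$\text{(2.1)}\qquad j\,h(j)\le\Delta\ \text{ for all } j,\qquad\qquad \sum_{j=1}^{\Delta}h(j)=H .$$

All lower bounds are proved for a buffer of size $(1+\beta)k$, where $0\le\beta\le1/8$. We write
$$G=\min\{\sqrt\lambda,\ 1/\beta\},$$
with $G=\sqrt\lambda$ when $\beta=0$. Note that $G\ge8$.

### 2.1 Label Cover and Tests

A *game* is a bipartite multigraph on $X\cup Y$, an alphabet $\Sigma$ of size $q$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling of the vertices satisfies $e=xy$ if $\pi_e$ maps the label of $x$ to the label of $y$.

We use games in which $|X|=|Y|=N$ and all degrees lie in $[d/2,d]$. Such a game is *satisfiable* if some labeling satisfies every edge. It is *far* if every labeling satisfies at most $Nd/(1024\ell)$ edges. Appendix A states the hardness of distinguishing these two cases.

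Let $\mathcal G$ be a pairwise independent family of maps $\Sigma\to[\ell]$ with uniform marginals. Truncated affine maps over a field of characteristic two give such a family of size $O(\max\{q,\ell\}^2)$.

A *test* is a triple $\tau=(y,g,\sigma)\in Y\times\mathcal G\times[\ell]$. Let $W$ be the number of tests. For $x\in X$ and $a\in\Sigma$, define
$$w(x,a,\tau)=\big|\{e=xy:\ g(\pi_e(a))=\sigma\}\big| .$$
Given weights $z(x,a)\ge0$, the *load* of $\tau$ is
$$z(\tau)=\sum_{x,a}z(x,a)\,w(x,a,\tau).$$

### 2.2 Useful Lemmas

The first two lemmas say that the load can be concentrated on few tests if the game is satisfiable, but not if it is far.

LEMMA 2.1. *Let $z$ be the indicator of the labels given to $X$ by a satisfying labeling. Then at most $W/\ell$ tests have positive load, and every load is at most $d$.*

*Proof.* Let $b$ be the label of $y$. Every edge at $y$ projects the label of its other endpoint to $b$. So $(y,g,\sigma)$ has load $\deg(y)$ if $\sigma=g(b)$, and load zero otherwise. □

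LEMMA 2.2. *Suppose the game is far. Suppose $\sum_a z(x,a)\le1$ for every $x$, and $\sum_{x,a}z(x,a)\ge N/2$. Then at least $W/32$ tests have load at least $d/(16\ell)$.*

*Proof.* Define
$$\mu(y,b)=\frac1d\sum_{e=xy}\ \sum_{a:\,\pi_e(a)=b}z(x,a),\qquad \mu(y)=\sum_b\mu(y,b),\qquad \mu^*(y)=\max_b\mu(y,b).$$
The degree bounds give $\mu(y)\le1$ and $\sum_y\mu(y)\ge N/4$. Hence at least $N/8$ vertices $y$ have $\mu(y)\ge1/8$.

Label each $x$ at random, using label $a$ with probability at least $z(x,a)$. Give each $y$ a label attaining $\mu^*(y)$. The expected number of satisfied edges is at least $d\sum_y\mu^*(y)$, so $\sum_y\mu^*(y)\le N/(1024\ell)$. Thus at most $N/16$ vertices have $\mu^*(y)>1/(64\ell)$.

It follows that at least $N/16$ vertices satisfy both $\mu(y)\ge1/8$ and $\mu^*(y)\le1/(64\ell)$. Fix such a $y$ and any $\sigma$, and choose $g\in\mathcal G$ uniformly. The variable
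$$Z=\frac{z((y,g,\sigma))}{d}=\sum_b\mu(y,b)\,\mathbf 1[g(b)=\sigma]$$
has mean $\mu(y)/\ell$. By pairwise independence, its variance is at most $\mu^*(y)\mu(y)/\ell$. Chebyshev's inequality gives
$$\Pr\Big[Z<\frac{\mu(y)}{2\ell}\Big]\le\frac{4\ell\mu^*(y)}{\mu(y)}\le\frac12 .$$
So at least half of the tests of $y$ have load at least $d/(16\ell)$. □

Both reductions produce inputs of the same form. The input is $R$ copies of an *epoch*. An epoch is a sequence of *windows*, and a window consists of $\Delta$ *steps*. Each step consists of some elements called its *supply*, followed by a number of *bursts*. Each of these periods lasts from its first arrival until the first arrival of the next such period, or until the schedule ends.

Bursts are sent to designated pairs of points. A *twin* for a pair is two consecutive elements, one at each of its points. A burst of length $B$ is $B$ consecutive twins for the same pair.

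A pair is *short* in an epoch if no server enters or leaves it during the epoch and it contains at most one server. If the server of a short pair has not moved since a twin began to arrive, then one element of that twin cannot have been served.

LEMMA 2.3. *Consider a window of a schedule with buffer size $(1+\beta)k$. Suppose each step contains at least $\nu>0$ bursts of length $B$ for short pairs. Suppose at least $f_t$ supply elements are pending throughout the bursts of step $t$. Let $r=(1+\beta)k-\frac1\Delta\sum_t f_t$. Then the servers in short pairs make at least*
$$\nu\Delta\Big(\frac{B+1}{r+1}-1\Big)$$
*moves during the window.*

*Proof.* Let $r_t=(1+\beta)k-f_t\ge0$. Consider a burst for a short pair in step $t$, during which the pair's server moves $j$ times.

At most $j$ twins have a move between their two arrivals. The other twins form at most $j+1$ runs containing no move. At the end of a run, each of its twins has a pending element. Hence $B-j\le(j+1)r_t$, which is equivalent to
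$$j\ge\frac{B+1}{r_t+1}-1 .$$
Different bursts occupy disjoint time intervals. We sum over the bursts and use the convexity of $u\mapsto1/(u+1)$. □

## 3 Reordering Buffer on the Line

In this section we prove Theorem 1.1 and the first case of Theorem 1.3.

### 3.1 Reduction and Analysis Overview and Intuition

The instance has one *group* of points for each $x\in X$, and one further region called the *track*. These regions are too far apart for a server to travel between them, so they interact only through the buffer. The formal construction is in Section 3.2, and the lemmas below are proved in Section 3.3.

**Groups.** The group of $x$ has a pair for each label $a$, and one server fewer than it has points. Some pair must therefore be short, and this pair is the label of $x$. Moving within a pair is cheap, while moving between pairs costs more than an entire epoch should. Thus a schedule can choose its labels at the start, but gains nothing by changing them during an epoch.

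**The track.** The track has one server and points $1,\dots,2\Delta-1$. In step $t$ of a window, point $t+j-1$ has received $h(j)$ elements, for each $j\in[\Delta]$. A server that advances one point per step keeps up with this supply, but needs essentially the whole buffer to do so.

Serving a point $j$ steps early frees $h(j)$ places for $j$ steps. By (2.1), the product is at most $\Delta$ for every $j$. This leads to the following lemma.

LEMMA 3.1. *Suppose the track contains exactly one server throughout a window, and this server moves $M$ times in the window. Let $f_t$ be the number of the window's supply elements that are pending at the end of step $t$. Then $\frac1\Delta\sum_t f_t\ge H-M-\Delta$.*

The buffer will have size $H+1=\lambda\Delta+1$. Keeping a $\rho$ fraction of it free therefore takes about $\rho\lambda$ moves per step.

**Bursts.** There is a window for each test $\tau$. In every step of that window, the pair $(x,a)$ receives $w(x,a,\tau)$ bursts. A pair with two servers handles a burst for free. A short pair needs about $1/\rho$ moves if a $\rho$ fraction of the buffer is available. Since bursts arrive one after another, the same free space can be used by all of them.

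If the game is satisfiable, the bursts for short pairs can be confined to a $1/\ell$ fraction of the windows. We can afford to free half of the buffer in those windows. In the next two lemmas, $C=W\Delta d$ is the basic cost of an epoch.

LEMMA 3.2. *If the game is satisfiable, there is a schedule with buffer size $k$ and cost at most $14RC$.*

If the game is far, a constant fraction of the windows contain many bursts for short pairs. Such a window costs about $\rho\lambda+1/\rho$ times its basic cost, which is $\Omega(\sqrt\lambda)$ for every $\rho$.

LEMMA 3.3. *If the game is far, every schedule with buffer size $(1+\beta)k$ costs at least $GRC/4096$.*

### 3.2 Reduction

Set
$$k=H+1,\qquad B=H/2,\qquad C=W\Delta d,\qquad D=\lambda C,\qquad R=2qND .$$

**Points.** The track has $2\Delta-1$ points, numbered from left to right, with consecutive points at distance $d$.

Identify $\Sigma$ with $[q]$. The group of $x$ has a pair $(x,a)$ for each $a\in[q]$. Its points have coordinates $2Da$ and $2Da+\ell$ relative to the origin of the group. Different pairs of one group are at distance at least $D$, and the group has diameter at most $2qD$.

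Place the track and the $N$ groups on the line, with gaps of length $RD$ between consecutive regions.

**Servers.** One server starts at track point $1$. In each group, a server starts at every point except one. Thus $m=N(2q-1)+1$.

**Elements.** The input consists of $R$ identical epochs. An epoch has one window for each test. Step $t\in[\Delta]$ of the window for $\tau$ is as follows.

1. *Supply.* For each $j\in[\Delta]$, track point $t+j-1$ receives $h(j)$ elements if $t=1$, and $h(j)-h(j+1)$ elements otherwise.
2. *Bursts.* Each pair $(x,a)$ receives $w(x,a,\tau)$ bursts of length $B$.

By the end of step $t$, each track point $i\ge t$ has received exactly $h(i-t+1)$ elements in the current window.

### 3.3 Analysis

**Proof of [Lemma 3.1]** For $i\ge t$, let $u(i,t)$ be the number of the window's elements at point $i$ that have been served by the end of step $t$. By (2.1),
$$f_t\ge H-\sum_{i\ge t}u(i,t).$$
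We bound the sum of all terms $u(i,t)$.

First consider the terms for which the server is at $i$ at the end of step $t$. There is at most one for each $t$, and it is at most $\Delta$. These terms total at most $\Delta^2$.

For any other nonzero term, the server has left $i$ during the window. Charge the term to the latest such departure up to the end of step $t$. Suppose this departure occurred in step $t'$, and let $j=i-t'+1$. Then $u(i,t)\le h(j)$. The departure is charged only for steps $t$ with $t'\le t\le i$, and there are at most $j$ of those. Its total charge is at most $j\,h(j)\le\Delta$.

Hence $\sum_t f_t\ge\Delta H-\Delta^2-M\Delta$. □

**Proof of [Lemma 3.2]** Let $(a_x)_{x\in X}$ be the labels from a satisfying labeling. In each group, move at most one server so that the unoccupied point lies in the pair $(x,a_x)$. This costs at most $2qND=R$ in total. From then on, elements for all other pairs are served on arrival.

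Call a window *active* if its test has positive load under the labeling, and *idle* otherwise. We will end every window with an empty buffer and with the track server at point $1$.

*Idle windows.* After the supply of step $t$, move the track server to point $t$ and serve everything there. At most $H$ supply elements are ever pending, and the remaining place in the buffer lets burst elements pass through. After the last step, walk to the end of the track, serving all remaining elements, and return to point $1$. The cost is at most $4\Delta d$.

*Active windows.* Do the same, but add an excursion in each step, before the bursts.

- In step $1$, serve points $1,\dots,\Delta$ and return.
- In step $t\ge2$, let $2^v$ be the largest power of two dividing $t-1$. Serve the track points from $t$ up to $t+4\cdot2^v-1$, stopping early if the track ends, and return to $t$.

The sum of $2^v$ over $t=2,\dots,\Delta$ is $L\Delta/2$. So the track server travels at most
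$$(4\Delta+2\Delta+4L\Delta)\,d\le8\lambda\Delta d .$$

We claim that at most $H/2$ supply elements are pending after each excursion. The first excursion serves the entire supply of step $1$. In each later step $t_0$, the supply consists of one batch for each $i\in\{0,\dots,L\}$. This batch is at point $t_0+2^i-1$ and has size at most $\Delta/2^i$.

If $i\le2$, the batch is served in the same step. If $i\ge3$, it is served no later than the first step $t\ge t_0$ for which $2^{i-2}$ divides $t-1$, if the window has such a step. Indeed, the batch then lies between points $t$ and $t+2^i-1$, and the excursion covers that range.

So after any excursion, fewer than $2^{i-2}$ batches with index $i\ge3$ are pending. They contain at most $\Delta/4$ elements. Summing over $i$ gives at most $L\Delta/4\le H/2$, as claimed.

For a burst sent to a short pair, let its $B=H/2$ elements at the unoccupied point accumulate. Then serve them with one move, of cost $\ell$. At most $H/2+B+1=k$ elements are pending at any moment. By Lemma 2.1 there are at most $d$ such bursts per step. An active window therefore costs at most
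$$8\lambda\Delta d+\ell\Delta d\le9\ell\Delta d .$$

By Lemma 2.1, at most $W/\ell$ windows of an epoch are active. An epoch costs at most $4C+9C$, and the total cost is at most $R+13RC\le14RC$. □

**Proof of [Lemma 3.3]** A move between regions costs at least $RD\ge GRC$, so we may assume there is none. The track then always has one server, and each group has $2q-1$ servers.

We show that every epoch costs at least $GC/4096$. This is clear if a server moves between different pairs during the epoch, since $D\ge GC$. Otherwise each group $x$ contains a short pair $(x,a_x)$.

Apply Lemma 2.2 to the indicator of these labels. It gives at least $W/32$ windows in which every step has at least $\nu=d/(16\ell)$ bursts for short pairs. It suffices to show that each such window costs at least $G\Delta d/128$.

Fix one of these windows, and let $\alpha\Delta$ be the number of moves of the track server in it. If $\alpha\ge G-2$, these moves cost at least $(G-2)\Delta d$ and we are done.

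Suppose $\alpha<G-2$. A supply element pending at the end of a step is pending throughout the bursts of that step. So we may use the numbers $f_t$ of Lemma 3.1 in Lemma 2.3. This gives
$$
\begin{aligned}
r+1&\le(1+\beta)k-H+(\alpha+1)\Delta+1\\
&\le\beta k+(\alpha+2)\Delta &&[\text{since } k=H+1 \text{ and } \Delta\ge2]\\
&\le(\beta+G/\lambda)\,k &&[\text{since } \alpha+2<G \text{ and } k\ge\lambda\Delta]\\
&\le2k/G &&[\text{since } \beta\le1/G \text{ and } G^2\le\lambda].
\end{aligned}
$$
Since $B+1\ge k/2$, the servers in short pairs make at least
$$\nu\Delta(G/4-1)\ge\nu\Delta G/8$$
moves. Each costs $\ell$, for a total of at least $G\Delta d/128$. □

**Proof of [Theorem 1.1]** Start from a label cover instance of size $s$, and apply Lemma A.2. Then $N,q\le s$ and $d\le s^2$, so $m\le s^3$.

- For part (a), let $L$ be the least even integer that is at least $(3/\delta)\log s$. Then $m\le2^{\delta L}\le k^\delta$.
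- For part (b), let $L$ be the least even integer that is at least $(3\log s)^{1/\delta}$. Then $\log m\le L^\delta\le(\log k)^\delta$.

In both cases $\ell=O((\log s)^{1/\delta})$. Use Theorem A.1 with exponent $1/\delta+1$. For all sufficiently large $s$, we have $L\ge126$ and the resulting game is either satisfiable or far. Smaller instances can be solved directly.

The running time of the reduction, the number of elements, and all coordinates are polynomial in $s$ and $2^L$. This is polynomial in $s$ for part (a), and quasi-polynomial for part (b). It is $k^{O(1)}$ in both cases, because $s\le2^L\le k$.

By Lemmas 3.2 and 3.3, an algorithm with ratio less than $G/(14\cdot4096)$ distinguishes the two kinds of games. For $\beta=0$ we have $G=\sqrt\lambda\ge\frac12\sqrt{\log k}$, which proves the theorem. □

For fixed $\beta>0$, we have $G=1/\beta$ once $s$ is large enough. The proof of part (a) therefore also gives Theorem 1.3 on the line.

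## 4 Reordering Buffer on Pair Metrics

In this section we prove Theorem 1.2 and the remaining case of Theorem 1.3.

### 4.1 Overview of Reduction and Analysis

A pair metric has no third distance with which to isolate the groups. A schedule could put all of its short pairs in a few groups and leave the other vertices unlabeled. We prevent this by using the buffer itself.

We take $\Delta$ copies of every pair, each with its own *phase*. The supply is sent directly to the pairs, so the short pairs play the role of the track points. The total number of short pairs is bounded below, wherever the servers are placed, and this makes free space expensive as before.

We also add *balance windows*, in which only one group receives supply. The supply is scaled so that $\Delta$ short pairs fill the buffer. A group with substantially more short pairs pays about $\lambda$ moves for each extra one. This forces the short pairs to be spread over many groups.

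### 4.2 Reduction

Take disjoint copies of the game so that

$$\text{(4.2)}\qquad N=\Delta d/\ell .$$

This is possible because the game from Lemma A.2 has $E$ vertices per side and $d=E^2$, while $\ell$ divides $\Delta$.

There is a pair $(x,a,\phi)$ for each $x\in X$, $a\in\Sigma$ and $\phi\in[\Delta]$. The pairs with first coordinate $x$ form the group of $x$. Let $P=Nq\Delta$ be the number of pairs, and set
$$p=N\Delta,\qquad m=2P-p,\qquad B=NH,\qquad k=NH+1,$$
$$C=pW,\qquad D=\lambda C,\qquad R=mD .$$
The metric is the pair metric with distances $1$ and $D$. The initial server positions are arbitrary.

For a pair with phase $\phi$, its *counter* in step $t$ is the number $j\in[\Delta]$ with $j\equiv\phi-t+1\pmod\Delta$. Over a window, the counter takes every value in $[\Delta]$ once. A new *cycle* of the pair begins in step $1$, and whenever its counter is $\Delta$.

To *supply a pair at rate $u$* in a window means the following. In a step where its counter is $j$, the pair receives $u\,h(j)$ twins if this is step $1$, and $u\,(h(j)-h(j+1))$ twins otherwise. By the end of that step it has received exactly $u\,h(j)$ supply twins in its current cycle.

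The input consists of $R$ identical epochs. Each epoch contains two kinds of windows.

1. *Test windows.* There is one for each test $\tau$. All pairs are supplied at rate $1$. In every step, each pair $(x,a,\phi)$ receives $w(x,a,\tau)$ bursts of length $B$.
2. *Balance windows.* There are $W$ for each $x\in X$. The pairs in the group of $x$ are supplied at rate $N$, and there are no other elements.

### 4.3 Analysis

LEMMA 4.1. *If the game is satisfiable, there is a schedule with buffer size $k$ and cost at most $8RC$.*

*Proof.* Let $(a_x)$ be the labels from a satisfying labeling. Put one server in each of the $p$ pairs $(x,a_x,\phi)$, and a server at both points of every other pair. This costs at most $mD=R$. Define active and idle test windows as in Section 3.

In an idle test window or a balance window, each supplied short pair moves at the end of the step in which its counter is $1$. It moves once more at the end of the window. In any step, the short pairs of a group have all $\Delta$ counter values. So by (2.1), at most $NH$ supply elements wait for a move, and one place remains for elements served on arrival.

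An idle test window thus costs at most $2p$, and a balance window costs at most $2\Delta$. Each of these two kinds contributes at most $2C$ per epoch.

In an active test window, a short pair moves after each nonempty batch of supply and after each of its bursts. At most $B+1=k$ elements are then pending at any moment. Each pair has at most $L+2$ nonempty batches. By Lemma 2.1 and (4.2), the window has at most $\Delta^2d=\ell p$ bursts for short pairs. Its cost is at most
$$(L+2+\ell)\,p\le3\ell p .$$
At most $W/\ell$ test windows are active, so they contribute at most $3C$ per epoch.

The total cost is at most $R+7RC\le8RC$. □

The next lemma takes the place of Lemma 3.1.

LEMMA 4.2. *Suppose $S$ short pairs are supplied at rate $u$ in a window, and their servers make at most $M$ moves in it. Let $f_t$ be the number of the window's supply elements that are pending at the end of step $t$. Then $\sum_t f_t\ge u\,(SH-M\Delta)$.*

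*Proof.* For each of these pairs and each step, count the supply twins received so far in the pair's current cycle. By (2.1), these counts total $uSH$.

A counted twin has a pending element unless the pair's server has moved since the twin began to arrive. In that case, charge the twin to such a move.

Consider a move made in a step where the pair's counter is $j$. It is charged only for the at most $u\,h(j)$ twins of that cycle that have begun to arrive. It is charged only during the at most $j$ remaining steps of that cycle, including the current one. So its total charge is at most $u\,j\,h(j)\le u\Delta$. □

LEMMA 4.3. *If the game is far, every schedule with buffer size $(1+\beta)k$ costs at least $GRC/2048$.*

*Proof.* We show that every epoch costs at least $GC/2048$. Since $D\ge GC$, we may assume that no server moves between pairs during the epoch.

Each pair receives at least $\Delta$ bursts in the epoch, which is more than the buffer can hold. So every pair contains a server. Since $m=2P-p$, at least $p$ pairs are short. Let $S_x$ be the number of short pairs in the group of $x$.

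*Case 1: $\sum_x\min\{S_x,\Delta\}<p/2$.* Then $\sum_x(S_x-\Delta)^+>p/2$, and hence
$$\sum_x\big(S_x-\tfrac54\Delta\big)^+\ge p/4 .$$
Consider a balance window for $x$ that contains $M$ moves. The buffer has size at most $\frac54NH$, so Lemma 4.2 gives
$$\tfrac54NH\Delta\ge N(S_xH-M\Delta).$$
Thus $M\ge\lambda\,(S_x-\frac54\Delta)$. Summing over the balance windows gives cost at least $\lambda pW/4\ge GC/4$.

*Case 2: $\sum_x\min\{S_x,\Delta\}\ge p/2$.* Select $\min\{S_x,\Delta\}$ short pairs from each group. Let $z(x,a)$ be the number of selected pairs of the form $(x,a,\phi)$, divided by $\Delta$. These weights satisfy the hypotheses of Lemma 2.2. By that lemma and (4.2), at least $W/32$ test windows have at least
$$\nu=\Delta\cdot\frac{d}{16\ell}=\frac N{16}$$
bursts for short pairs in every step.

Fix such a window, and let $\alpha p$ be the total number of moves in it. We claim that $\alpha\ge G/64$. This is clear if $\alpha\ge G-1$.

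Otherwise, apply Lemma 4.2 with $u=1$ and $S\ge p$. It gives $\frac1\Delta\sum_t f_t\ge NH-\alpha p$. Since $k=NH+1\ge\lambda p$, the quantity $r$ in Lemma 2.3 satisfies
$$r+1\le\beta k+(\alpha+1)p\le(\beta+G/\lambda)\,k\le2k/G .$$
As $B+1=k$, Lemma 2.3 yields
$$\alpha p\ge\frac{N\Delta}{16}\Big(\frac G2-1\Big)\ge\frac{Gp}{64}.$$
This proves the claim. Summing over the $W/32$ windows gives cost at least $GC/2048$. □

**Proof of [Theorem 1.2]** Start from a label cover instance of size $s$, given by Theorem A.1 with exponent $2$. Let $L$ be the least even integer that is at least $\log s$. For large $s$, the game obtained from Lemma A.2 and (4.2) is either satisfiable or far.

All parameters are polynomial in $s$, and $s\le k\le\Delta^4+1$. In particular, $\log k\le8\lambda$. By Lemmas 4.1 and 4.3, an algorithm with ratio less than $G/16384$ distinguishes the two kinds of games. For $\beta=0$ we have $G=\sqrt\lambda\ge\frac13\sqrt{\log k}$. □

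For fixed $\beta>0$ and large $s$ we again have $G=1/\beta$. This completes the proof of Theorem 1.3.

## A Hardness of Label Cover

The following theorem is due to Dinur and Steurer [11], building on Moshkovitz and Raz [21]. The *value* of a game is the largest fraction of its edges that one labeling satisfies.

THEOREM A.1. *For every constant $\kappa>0$, the following problem is NP-hard. Given a game of size $s$, with at most $s$ edges and alphabet size at most $s$, distinguish value $1$ from value at most $(\log s)^{-\kappa}$.*

A standard duplication argument gives the degree bounds used in Section 2.1.

LEMMA A.2. *A game with $E$ edges and value $\theta$ can be transformed in polynomial time into a game over the same alphabet with $N=E$ vertices per side and all degrees in $[d/2,d]$, where $d=E^2$. If $\theta=1$, the new game is satisfiable. Every labeling of the new game satisfies at most $\theta Nd$ edges. The last two properties are preserved by taking disjoint copies, with $N$ increased accordingly.*

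*Proof.* Replace each vertex $v$ by $\deg(v)$ copies. For each edge $e=xy$, join every copy of $x$ to every copy of $y$ by
$$\Big\lfloor\frac{E^2}{\deg(x)\deg(y)}\Big\rfloor$$
parallel edges carrying the map $\pi_e$. Without the rounding, every degree would be exactly $E^2$. Each rounded quantity is at least $1$, so rounding loses at most a factor of two.

A satisfying labeling extends to the copies. Conversely, given a labeling of the copies, label each original vertex by a uniformly random copy, independently. This satisfies at most $\theta E$ original edges in expectation. The number of satisfied new edges is at most $E^2$ times that expectation, and hence at most $\theta E^3=\theta Nd$.

The statement about disjoint copies follows by summing over the copies. □
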